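# Q-Learning for Reachability with End Components: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Undiscounted Q-learning* is the simplest learner for *reachability*. Chang and Bansal, who call it QUASAR, prove that it converges on Markov decision processes (MDPs) without non-terminal *end components*. Methods for general MDPs either remove these components or alter the update. We study the unaltered algorithm when they are present. With Robbins–Monro step sizes $\alpha_n\in(0,1)$, it converges to the optimal values with positive probability, on every finite MDP and at every exploration rate, if and only if
$$\sum_n \alpha_n^2\,e^{2(\alpha_1+\dots+\alpha_n)}<\infty .$$
For $\alpha_n=c/n$ the threshold is $c=1/2$. At or above it, a single self-loop can drive the greedy policy to value zero almost surely. With $c=\delta/(4|\mathcal S|^2|\mathcal A|)$, on every MDP and with probability at least $1-\delta$, the estimates converge to the optimal values from below and the greedy policy is eventually optimal. No schedule attains probability one on all MDPs, and every schedule below the threshold is exponentially slow in the goal depth.

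## 1 Introduction

Reinforcement learning from temporal specifications reduces to learning how to reach a target with maximal probability. Chang and Bansal (2026) analyze the most direct algorithm for this task. QUASAR starts from the zero table, fixes the value of the targets at one, and runs Q-learning with no discount. If no end component contains a non-terminal state, they show that its estimates converge and its greedy policy is eventually optimal, for every Robbins–Monro schedule.

End components raise two obstacles. First, the Bellman equation acquires extra fixed points, because the entries of an end component can sustain one another at an inflated level. Second, even exact values do not identify an optimal policy, because staying in the component ties with the best way out. Existing methods therefore collapse the components, detect them, or discount them away.

Neither obstacle tells us what QUASAR itself does. Value iteration from zero finds the least fixed point on every MDP, so the outcome turns on whether sampling noise ever overcomes the pessimism of the zero start.

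We show that the step sizes decide this, and we locate the boundary exactly. Below the threshold, the initial pessimism can outlast the noise forever. It then also resolves the tie, since actions that circle inside a component lag behind those that lead out. Proving this is the main difficulty, as the estimates are not monotone and different entries converge at different rates.

Our results are the following.

1. **The limit.** If $\alpha_n=O(1/n)$, the estimates converge almost surely to a random fixed point. For any schedule, they converge to the optimal values almost surely if and only if every end component has value $0$ or $1$ (Theorem 1).
2. **The threshold.** The summability condition above characterizes the schedules that succeed with positive probability on all MDPs (Theorem 2). The schedules $n^{-\omega}$ with $1/2<\omega<1$ fail almost surely on *every* MDP that has an end component of value in $(0,1)$ (Theorem 3).
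3. **The policy.** Below the threshold, with $\alpha_n=O(1/n)$, the greedy policy is eventually optimal with positive probability (Theorem 4). This probability can be made $1-\delta$ knowing only $|\mathcal S|$ and $|\mathcal A|$ (Theorem 5).

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**MDPs.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$ and a non-terminal initial state $i_0$ from which every state is reachable. Terminal states are absorbing, and some of them are *targets*. Let $X$ be the set of enabled pairs $x=(s,a)$ with $s$ non-terminal, and let $p$ be the least positive transition probability. We write $P_xf=\sum_{s'}P(s'\mid x)f(s')$.

**Reachability values.** For a table $Q\in[0,1]^X$, let $V_Q(s)=\max_aQ(s,a)$ at non-terminal states. Set $V_Q=1$ at targets and $V_Q=0$ at the other terminals. The Bellman operator is $(\mathcal HQ)(x)=P_xV_Q$. We use two standard facts (Baier and Katoen 2008, Ch. 10). The table $Q^*$ of maximal reachability probabilities is the least fixed point of $\mathcal H$ and equals $\lim_k\mathcal H^k0$. Some deterministic policy attains $V^*=V_{Q^*}$ from every state.

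A non-terminal state or a pair is *live* if its optimal value is positive. A deterministic policy is *escaping* if it leaves the set of live states almost surely from every start.

### 2.2 Problem Setup

**Definition 1 (End component).** A non-empty set $C\subseteq X$ is *closed* if every successor of a pair in $C$ is the state of some pair in $C$. It is an *end component* (EC) if it is also strongly connected.

Every closed set contains an EC. The states of an EC can reach one another almost surely, so $V^*$ on its states and $Q^*$ on its pairs equal a single number, the *value* of the EC. We call an EC *fractional* if its value lies in $(0,1)$.

**Example 1.** The only non-terminal state is $i_0$. The action *stay* returns to $i_0$. The action *go* moves to a target or to a sink, each with probability $1/2$. Both actions have $Q^*=1/2$, but the policy that stays has value $0$.

Our question is the following. *With which step sizes does the unaltered QUASAR learn the optimal values, and an optimal policy, on MDPs that have end components?*

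### 2.3 Related Work

The classical convergence theorems for undiscounted Q-learning assume that every policy terminates, or that non-terminating policies have infinite cost (Tsitsiklis 1994; Yu and Bertsekas 2013). Like the no-EC assumption of Chang and Bansal, these hypotheses make the fixed point unique. Bravo and Cominetti (2024) prove convergence of synchronous stochastic iterations for nonexpansive maps, without selecting the least fixed point.

It is known that ECs can trap an overestimate. Example 1 appears in Xuan and Wang (2026), and Baldan et al. (2025) describe the same phenomenon. The known remedies change the learner or the problem. They detect ECs (Brázdil et al. 2014), estimate a model (Palasamudram et al. 2026), or use the transition graph (Yu and Heidt 2026). Others rely on a surrogate objective (Hahn et al. 2019; Xuan and Wang 2026) or dampen the iteration (Baldan et al. 2025). We know of no earlier guarantee of exact values or optimal policies for the unaltered algorithm on general MDPs.

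The closest probabilistic result is Pemantle's (1991) theorem on one-dimensional urns. Whether an urn can converge to an equilibrium that attracts from one side only depends on whether a slope is below or above $1/2$. The same contest between bias and noise underlies Theorem 2. Lamberton, Pagès and Tarrès (2004) study how step sizes govern wrong limits of a two-armed bandit algorithm. Even-Dar and Mansour (2001) use a large initial value to keep discounted Q-learning optimistic for a finite time, and Lemma 2 is a pessimistic counterpart valid for all time. We also use the hitting-time contraction of Tsitsiklis and of Chang and Bansal, applied to one policy at a time.

## 3 Algorithm

**The learning algorithm.** We study the online version of QUASAR, run forever from $Q_0=0$. Episodes start at $i_0$, and actions are $\epsilon$-greedy for a fixed $\epsilon\in(0,1]$. As in Chang and Bansal's implementation, an episode ends at a terminal state or after $\ell$ steps, where $\ell$ is at least the number of non-terminal states.

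Write $V_t=V_{Q_t}$, and let $N_t(x)$ count the visits to $x$ before time $t$. On visiting $x_t$ and observing the successor $y_t$, the algorithm sets
$$Q_{t+1}(x_t)=(1-\alpha_n)Q_t(x_t)+\alpha_nV_t(y_t),\qquad n=N_t(x_t)+1. \tag{1}$$
Pairs that are not live keep the value $0$.

**Assumption 1 (Step sizes).** All pairs use one deterministic schedule $\alpha_n\in(0,1]$ with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

This assumption holds throughout.

**Averaging weights.** Let
$$W_n=\prod_{k\le n,\ \alpha_k<1}(1-\alpha_k)^{-1},\qquad w_n=\alpha_nW_n .$$
When $\alpha_n<1$ we have $W_n=W_{n-1}+w_n$. Suppose all steps are below one, and $x$ was visited at the times $t_1<\dots<t_n$ before $t$. Then (1) unrolls to
$$W_n\,Q_t(x)=\sum_{k\le n}w_kV_{t_k}(y_{t_k}). \tag{2}$$
The estimate is thus a weighted average in which the initial zero has weight $1$ and the $k$-th sample has weight $w_k$. On this scale the initial bias stays constant, while the noise has variance at most $\sum_kw_k^2$.

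**Definition 2 (Cautious schedule).** A schedule is *cautious* if $\sum_nw_n^2<\infty$.

Since $\sum_n\alpha_n^2<\infty$, we have $\log W_n=\sum_{k\le n}\alpha_k+O(1)$. So this is the condition in the abstract. A schedule that equals $c/n$ for large $n$ is cautious exactly when $c<1/2$. In particular, the usual choice $1/n$ is not cautious.

## 4 Proof of Convergence

We first describe the limit of the estimates, then determine when it can be $Q^*$, and finally pass to policies. Full proofs are in the appendices.

### 4.1 The Limit of the Iterates

Let $\rho_x(u,t)$ be the product of the factors $1-\alpha$ applied at $x$ during $[u,t)$. We measure time by the clock $\lambda(t)=\log W_t$, which diverges and has vanishing increments.

**Property 1 (Balanced exploration).** There is a constant $\eta>0$ such that, almost surely, $N_t(x)\ge\eta t$ for all $x$ and all large $t$. If $\alpha_n=O(1/n)$, there is also a constant $B\ge0$ such that, almost surely, for all $x$ and all large $u\le t$,
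$$e^{-B}\le\rho_x(u,t)\,e^{\lambda(t)-\lambda(u)}\le e^B .$$

**Property 2 (Ratchet).** For every closed set $C$, $\min_{x\in C}Q_t(x)$ is nondecreasing in $t$.

Indeed, each update at a pair of $C$ averages two numbers that are at least this minimum. So once all entries of an EC exceed its value, convergence to $Q^*$ is impossible. Underestimates, in contrast, always disappear.

**Lemma 1 (Envelopes).** Almost surely, the tables $L=\liminf_tQ_t$ and $U=\limsup_tQ_t$ satisfy $\mathcal HL\le L$, $U\le\mathcal HU$ and $L\ge Q^*$.

**Theorem 1.** On every finite MDP the following hold.

(a) If $\alpha_n=O(1/n)$, then $Q_t$ converges almost surely to a random fixed point $Q_\infty\ge Q^*$ of $\mathcal H$.

(b) For every schedule, $Q_t\to Q^*$ almost surely if and only if there is no fractional EC.

*Proof sketch.* The largest gap between $U$ and $L$ is attained on a closed set. Tracing updates backward, we find times at which a whole closed subset is near its upper envelope, and the ratchet keeps it there. For (b), a long run that never loses the target inflates any fractional EC. ∎

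### 4.2 The Step-Size Threshold

The *margin event* $\mathcal E$ is the event that, for some $\kappa>0$,
$$Q_t(x)\le Q^*(x)-\kappa/W_{N_t(x)}\qquad\text{for all $t$ and all live $x$.}$$
By Lemma 1, $Q_t\to Q^*$ almost surely on $\mathcal E$.

We may generate the run by drawing in advance independent successors $Y_1(x),Y_2(x),\dots$ for each pair, and using $Y_k(x)$ at its $k$-th visit. The next condition then involves neither the exploration nor the other entries of the table.

**Lemma 2 (Margin).** Suppose all $\alpha_n<1$. The event $\mathcal E$ occurs whenever every live pair $x$ satisfies
$$\sup_{n\ge0}\ \sum_{k\le n}w_k\bigl(V^*(Y_k(x))-Q^*(x)\bigr)<Q^*(x). \tag{3}$$

**Theorem 2 (Threshold).**

(a) If the schedule is cautious and all $\alpha_n<1$, then $\Pr(\mathcal E)>0$ for every finite MDP and every $\epsilon$.

(b) If the schedule is not cautious, then on Example 1 with $\epsilon=1$, almost surely $\lim_tQ_t(i_0,\mathrm{stay})>1/2$ and the greedy policy has value $0$ for all large $t$.

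Part (b) covers the critical constant $c=1/2$. It also covers the parameters $\alpha_n=1/n$ and $\epsilon=1$ of Chang and Bansal's experiments, in which ECs were collapsed beforehand. For polynomial schedules, failure is not confined to one example.

**Theorem 3 (Polynomial schedules).** Let $\alpha_n=n^{-\omega}$ with $1/2<\omega<1$. For every finite MDP and every $\epsilon$, $\Pr(Q_t\to Q^*)$ is $0$ if there is a fractional EC, and $1$ otherwise.

### 4.3 From Values to Greedy Policies

Convergence to $Q^*$ says nothing about how the tie in Example 1 is broken. The margin event supplies the missing information.

**Theorem 4 (Greedy policies).** Suppose the schedule is cautious, all $\alpha_n<1$, and $\alpha_n=O(1/n)$. Almost surely on $\mathcal E$, for all large $t$, every policy that is greedy for $Q_t$ is optimal from every state.

*Proof sketch.* We compare the deficit $Q^*-Q_t$ with its running minimum. The policy that selects the record-holding actions is eventually escaping, so its hitting times yield a contraction. This forces every deficit to set a new record within bounded clock time, and hence to be asymptotic to its record. Each optimal entry then lags strictly behind its Bellman update, which cannot happen throughout a closed set of greedy pairs. ∎

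### 4.4 A Guarantee Uniform in the Transition Probabilities

A rare transition into a valuable state is large compared with its mean, so one might expect a safe step size to depend on $p$. It need not, because the margin grows while the learner waits for that transition.

**Theorem 5 (Uniform guarantee).** Let $\alpha_n=c/n$ with $0<c\le1/8$. Let $m\le|\mathcal S|^2|\mathcal A|$ be the number of transitions $(x,s')$ with $x\in X$ and $P(s'\mid x)>0$. With probability at least $1-4cm$, all of the following hold:

- $Q_t\le Q^*$ for every $t$;
- $Q_t\to Q^*$;
- for all large $t$, every greedy policy is optimal.

By Theorem 1(b), no schedule gives this with probability one on all MDPs. There is also an unavoidable cost in speed.

**Corollary 6 (Cost of caution).** Fix a schedule for which $\Pr(Q_t\to Q^*)>0$ on Example 1 with $\epsilon=1$. On a deterministic chain of $d$ states leading to a target, QUASAR needs $\Omega(e^d)$ episodes to raise its estimate at $i_0$ to $1/2$.

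## 5 Conclusion

Without end components, all Robbins–Monro schedules lead QUASAR to the same limit. With them, one series separates the schedules that can be exact on every MDP from those that fail almost surely on a one-state example. Scaling the step $1/n$ by a small constant replaces the no-EC assumption with high probability, for both values and policies. Corollary 6 shows that a learner that is both exact and fast must change more than its schedule.

We have not analyzed the backward-replay variant. For $\alpha_n=c/n$ with $c\ge1/2$, it remains open which individual MDPs allow success with positive probability.

## A Omitted Proofs

**Proof of Property 1.** Given the past, each episode visits a given pair with probability at least $\eta_0=(\epsilon p/|\mathcal A|)^{|\mathcal S|}$. Episodes have length at most $\ell$, so the martingale strong law gives the first claim with $\eta=\eta_0/(2\ell)$. If $\alpha_n=O(1/n)$, then for large $t$
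$$0\le\lambda(t)-\lambda(N_t(x))\le\sum_{\eta t<k\le t}2\alpha_k\le B$$
for a constant $B$. Finally, $\rho_x(u,t)=W_{N_u(x)}/W_{N_t(x)}$ for large $u$. ∎

**Proof of Lemma 1.** We use Lemma 1 of Tsitsiklis (1994): under Assumption 1, if $Z_n=(1-\alpha_n)Z_{n-1}+\alpha_n\xi_n$ with bounded martingale differences $\xi_n$, then $Z_n\to0$ almost surely. Define $\hat P_t(s'\mid x)$ by recursion (1), with $\mathbf 1\{y_t=s'\}$ in place of $V_t(y_t)$. Then $\hat P_t\to P$ almost surely.

For each $\zeta>0$ we eventually have $V_L-\zeta\le V_t\le V_U+\zeta$. The weight of any finite set of early samples tends to zero. Hence $P_xV_L-\zeta\le L(x)$ and $U(x)\le P_xV_U+\zeta$. Let $\zeta\to0$. Monotonicity of $\mathcal H$ then gives $L\ge\mathcal H^kL\ge\mathcal H^k0\to Q^*$. ∎

**Lemma 3 (Largest gap).** Let $U,L\in[0,1]^X$ satisfy $U\le\mathcal HU$, $\mathcal HL\le L$ and $g=\max(U-L)>0$. Then there are a closed set $C$ and a number $z$ such that $U=z$ and $L=z-g$ on $C$. Moreover, $V_U=z$ on the states of $C$, and $C$ contains every pair at those states with $U=z$.

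*Proof.* We have $V_U-V_L\le g$. Let $S_g$ be the set of states where equality holds; these are non-terminal. If $U(x)-L(x)=g$, then $g\le P_x(V_U-V_L)$, so all successors of $x$ lie in $S_g$. In particular $S_g\neq\emptyset$.

Put $z=\max_{S_g}V_U$ and $C=\{(s,a):s\in S_g,\ U(s,a)=z\}$. For $x=(s,a)\in C$ we have $V_U(s)=z$ and $z-g\le L(x)\le V_L(s)=z-g$. So the successors of $x$ lie in $S_g$. Since $z\le P_xV_U$, they all have $V_U=z$. Thus $C$ is closed. ∎

**Proof of Theorem 1(a).** Fix a run on which Property 1 and Lemma 1 hold and $\hat P_t\to P$. Suppose $U\ne L$, and take $C$ and $z$ from Lemma 3. Call $x\in C$ *tight* along times $t_j\to\infty$ if $Q_{t_j}(x)\to z$.

Let $u_j\le t_j$ with $\lambda(t_j)-\lambda(u_j)$ bounded. Then $Q_{t_j}(x)$ is a convex combination of $Q_{u_j}(x)$ and of samples $V_r(y_r)$ with $u_j\le r<t_j$. All these numbers are at most $z+o(1)$. The weight $\rho_x(u_j,t_j)$ of the first is bounded below. Therefore:

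(i) If $x$ is tight along $t_j$, it is tight along $u_j$.

Now choose $u_j$ with $B+1\le\lambda(t_j)-\lambda(u_j)\le B+2$, and let $s'$ be a successor of a tight pair $x$. The samples with $y_r=s'$ have total weight
$$\hat P_{t_j}(s'\mid x)-\rho_x(u_j,t_j)\hat P_{u_j}(s'\mid x)\ge(1-e^{-1})p-o(1).$$
So $V_{r_j}(s')\to z$ for some $r_j\in[u_j,t_j)$. Along a subsequence, one pair at $s'$ attains this maximum. That pair has $U=z$, so it lies in $C$. Applying (i) to it gives:

(ii) Some pair of $C$ at $s'$ is tight along a subsequence of $u_j$.

Let $C'\subseteq C$ be a largest set of pairs that are tight along a common sequence. It is non-empty because $U=z$ on $C$, and it is closed by (i), (ii) and maximality. By Property 2, $\min_{C'}Q_t$ is nondecreasing, so it converges to $z$. This contradicts $L=z-g$ on $C$. Hence $U=L$, and this table is a fixed point by Lemma 1. ∎

**Proof of Theorem 1(b).** Suppose that $Q_t\not\to Q^*$ on a run satisfying Lemma 1. Then $\max(U-Q^*)>0$. Lemma 3, applied with $Q^*$ in place of $L$, yields an EC of value $z-g<1$. Its pairs are live because $U=z>0$ on them. So it is fractional.

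Conversely, let $C$ be an EC of value $v\in(0,1)$. Form a new MDP by conditioning the successor of each live pair on $V^*>0$. Paths from $i_0$ to live states survive this change, as do paths from live states to targets. A policy that chooses uniformly among the originally live pairs now reaches a target almost surely. By Lemma 1, applied to the reachable part of the new MDP, $Q_t\to1$ on $C$ almost surely there.

Hence some finite history of positive probability has $\min_CQ_t>v$. That history also has positive probability in the original MDP. After it, Property 2 rules out convergence to $Q^*$. ∎

**Proof of Lemma 2.** Let $\kappa>0$ be the least slack in (3) over the live pairs. We use induction on $t$. If $Q_r\le Q^*$ for all $r<t$, then $V_r\le V^*$ for those $r$. With $n=N_t(x)$, equation (2) gives
$$W_nQ_t(x)\le\sum_{k\le n}w_kV^*(Y_k(x))\le(W_n-1)Q^*(x)+Q^*(x)-\kappa .$$
This is the required bound, and it implies $Q_t\le Q^*$. ∎

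**Proof of Theorem 2(a).** The events (3) are independent across pairs, so it suffices to treat one live pair $x$. Choose $n_0$ with $\sum_{k>n_0}w_k^2<Q^*(x)^2$. With positive probability, the first $n_0$ draws all have $V^*(Y_k(x))\le Q^*(x)$. Independently, by Kolmogorov's maximal inequality, the supremum of the partial sums over $k>n_0$ is below $Q^*(x)$ with positive probability. Together these events imply (3). ∎

**Proof of Theorem 2(b).** The actions form an i.i.d. uniform sequence. They are independent of the centered outcomes $\xi_i=\pm\frac12$ of the successive *go* actions. Let $\frac12+Z_j$ be the entry of *go* after $j$ updates, and $\frac12+F_k$ the entry of *stay* after $k$ updates. Let $j(k)$ count the *go* actions before the $k$-th *stay*, and put $b_k=w_k/W_{j(k)}$.

We first show that $\sum_kb_k=\infty$ almost surely. We have $b_k\ge\alpha_k\mathbf 1\{j(k)<k\}$, and $\Pr(j(k)<k)=\frac12$ by symmetry. The $\alpha$-weighted averages of these indicators lie in $[0,1]$ and have mean $\frac12$, so they cannot tend to zero almost surely. Thus $\sum_k\alpha_k\mathbf 1\{j(k)<k\}=\infty$ with positive probability. This event is invariant under finite permutations of the actions, so the Hewitt–Savage law gives it probability one.

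Condition on such an action sequence, with $j(k)\to\infty$. Choose $n_0$ with $\alpha_n<1$ for $n>n_0$, and $k_0\ge n_0$ with $j(k_0)\ge n_0$. For $j\ge n_0$ and $k>k_0$,
$$W_jZ_j=W_{n_0}Z_{n_0}+\sum_{n_0<i\le j}w_i\xi_i,\qquad W_kF_k\ge W_{k-1}F_{k-1}+w_kZ_{j(k)} .$$
Sum the second relation and divide by $\Gamma_k=\sum_{k_0<l\le k}b_l$. This gives
$$\frac{W_kF_k}{\Gamma_k}\ge-\frac{W_{k_0}}{2\Gamma_k}-\frac{W_{n_0}}2+S_k,\qquad S_k=\sum_{i>n_0}g_{ik}w_i\xi_i, \tag{4}$$
where $g_{ik}=\Gamma_k^{-1}\sum_{k_0<l\le k,\ j(l)\ge i}b_l$. These coefficients lie in $[0,1]$. For each fixed $i$ they tend to $1$, because $\Gamma_k\to\infty$. As $\sum_iw_i^2=\infty$, the variance $\sigma_k^2$ of $S_k$ diverges.

The variable $S_k$ is symmetric and satisfies $\mathbb ES_k^4\le3\sigma_k^4$. The Paley–Zygmund inequality gives $\Pr(S_k\ge\sigma_k/2)\ge3/32$. So $\limsup_kS_k=\infty$ with positive probability. Changing finitely many $\xi_i$ changes $S_k$ by a bounded amount, so this is a tail event and has probability one.

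By (4), some $F_k$ is positive, and $F_k$ is nondecreasing by Property 2. Since $Z_j\to0$, *stay* is eventually the only greedy action. ∎

**Proof of Theorem 5.** Here $w_k=cW_k/k$ and $W_{k-1}=(1-c/k)W_k$. For $c\le1/8$,
$$\frac{W_{k-1}^2}{k}-\frac{W_k^2}{k+1}\ge\frac{W_k^2}{k^2}\Bigl(\frac k{k+1}-2c\Bigr)\ge\frac{w_k^2}{4c^2}.$$
Telescoping gives $\sum_{k>n}w_k^2\le4c^2W_n^2/(n+1)$ for all $n\ge0$.

Fix a transition $(x,s')$ of probability $q>0$, and let
$$M_n=\sum_{k\le n}w_k\bigl(\mathbf 1\{Y_k(x)=s'\}-q\bigr),\qquad n_0=\lfloor2c/q\rfloor .$$
The successor $s'$ occurs among the first $n_0$ draws with probability at most $2c$. If it does not occur, then $M_n\le0$ for $n\le n_0$, and $M_{n_0}=q-qW_{n_0}$. In that case $\sup_nM_n\ge q$ requires the later partial sums to have supremum at least $qW_{n_0}$. By Kolmogorov's inequality this has probability at most
$$\frac{q\sum_{k>n_0}w_k^2}{q^2W_{n_0}^2}\le\frac{4c^2}{q(n_0+1)}\le2c .$$

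So with probability at least $1-4cm$, every transition satisfies $\sup_nM_n<P(s'\mid x)$. Multiplying by $V^*(s')$ and summing over $s'$ gives (3). The inequality remains strict because a live pair has a successor with $V^*>0$. Lemmas 1 and 2 and Theorem 4 complete the proof. ∎

**Proof of Corollary 6.** By Theorem 2(b), the schedule is cautious. Cauchy–Schwarz gives $W_n\le1+\sum_{k\le n}w_k=O(\sqrt n)$, so $\sum_{k\le n}\alpha_k\le\frac12\log n+O(1)$.

Let $q_n(i)$ be the entry at distance $i$ from the target after $n$ episodes. Then
$$q_n(i)=(1-\alpha_n)q_{n-1}(i)+\alpha_nq_{n-1}(i-1),$$
with $q_n(0)=1$ and $q_0(i)=0$ for $i\ge1$. Hence $q_n(d)$ is the probability that independent Bernoulli variables with means $\alpha_1,\dots,\alpha_n$ sum to at least $d$, a representation familiar from Cominetti, Soto and Vaisman (2014). By Markov's inequality, $q_n(d)\ge\frac12$ forces $\sum_{k\le n}\alpha_k\ge d/2$. Thus $\log n\ge d-O(1)$. ∎

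## B Greedy-Policy Proof

We prove Theorem 4. All statements hold almost surely on $\mathcal E$, and the meaning of "large" may depend on the run.

**Notation.** Let $O$ be the set of pairs $(s,a)$ with $s$ live and $Q^*(s,a)=V^*(s)$. For a function $f$ on $O$, put $\underline f(s)=\min_{a:(s,a)\in O}f(s,a)$ at live states and $\underline f=0$ elsewhere. On $O$ define
$$D_t=Q^*-Q_t,\qquad h_t=\min_{u\le t}D_u,\qquad\Lambda_t=\max_{x\in O}\frac{D_t(x)}{h_t(x)}\ge1 .$$
We have $D_t>0$ and $D_t\to0$. Since $Q_t\to Q^*$, for large $t$ every greedy pair at a live state lies in $O$, and $V^*-V_t=\underline D_t$.

**Lemma 4 (Noise removal).** There are tables $G_t$ on $O$ with $G_t/D_t\to1$ and the following dynamics for large $t$. The entry $G_t(x)$ changes only at a visit to $x$, and then
$$G_{t+1}(x)=(1-\alpha_n)G_t(x)+\alpha_nP_x\underline D_t,\qquad n=N_t(x)+1. \tag{5}$$

*Proof.* Let $\xi_n(x)=V_t(y_t)-P_xV_t$, where $t$ is the time of the $n$-th visit to $x$. These are martingale differences bounded by one. The schedule is cautious, so $\sum_nw_n\xi_n(x)$ converges almost surely. Its tails $J_n(x)=\sum_{k>n}w_k\xi_k(x)$ therefore tend to zero.

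Set $G_t(x)=D_t(x)-J_n(x)/W_n$ with $n=N_t(x)$. The margin $D_t(x)\ge\kappa/W_n$ gives $G_t/D_t\to1$. At the $n$-th visit,
$$W_nD_{t+1}(x)=W_{n-1}D_t(x)+w_nP_x(V^*-V_t)-w_n\xi_n(x).$$
Subtracting $J_n(x)$ from both sides yields (5). ∎

Thus, for large $u\le t$, the entry $G_t(x)$ is a convex combination of $G_u(x)$, with weight $\rho_x(u,t)$, and of numbers $P_x\underline D_r$ with $u\le r<t$.

**Lemma 5 (Records).** For all large $t$ and all $x\in O$,
$$P_x\underline h_t\le G_t(x),\qquad P_x\underline h_t\le(1+o(1))\,h_t(x). \tag{6}$$
Moreover, for large $t$, any policy $\sigma_t$ that selects at each live state a pair of $O$ minimizing $h_t$ is escaping.

*Proof.* Fix a large $u$, so that $G_u(x)>0$. As $h_t\to0$, eventually $G_u(x)\ge P_x\underline h_t$. Also $\underline D_r\ge\underline h_t$ for $r\le t$. The convex combination gives the first inequality.

For the second, choose $r\le t$ with $D_r(x)=h_t(x)$. Since $D$ is positive and tends to zero, $r\to\infty$ with $t$. Therefore
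$$P_x\underline h_t\le P_x\underline h_r\le G_r(x)=(1+o(1))h_t(x).$$

If $\sigma_t$ is not escaping, its pairs at live states contain an EC $C$. Let $x\in C$ minimize $h_t$ over $C$, and let $r+1$ be the first time at which $D_{r+1}(x)=h_t(x)$. For large $t$, the time $r$ is large, $x_r=x$, and $D_r(x)>h_t(x)$. Inside an EC we have $Q^*(x)=V^*(y_r)$, so
$$h_t(x)=(1-\alpha)D_r(x)+\alpha\underline D_r(y_r)$$
for a step $\alpha\in(0,1)$. Hence $\underline h_t(y_r)\le\underline D_r(y_r)<h_t(x)$. The pair $(y_r,\sigma_t(y_r))$ lies in $C$, which contradicts the choice of $x$. ∎

**Lemma 6 (Progress).** There is $\Delta\ge1$ such that, for all large $u$ and all $t$ with $\lambda(t)-\lambda(u)\ge\Delta$,
$$D_t(x)\le\tfrac14\Lambda_uh_u(x)\qquad\text{for all }x\in O.$$

*Proof.* Let $\sigma=\sigma_u$. For $x'\in O$, let $T(x')\ge1$ be the expected time to leave the live states when starting with $x'$ and then following $\sigma$. There are finitely many escaping policies, so $T\le\bar T$ for a constant $\bar T$ independent of $u$. Put $T_\sigma(s)=T(s,\sigma(s))$ at live states and $T_\sigma=0$ elsewhere. Then
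$$P_{x'}T_\sigma=T(x')-1\le\beta T(x'),\qquad\beta=1-1/\bar T .$$
Choose $\zeta>0$ with $\beta'=(1+\zeta)\beta<1$.

Fix $x\in O$. Let $O_x$ consist of $x$ and the $\sigma$-pairs at live states reachable from $x$ under $\sigma$, and let $\mu_r=\max_{O_x}G_r/T$. If $u$ is large, then $D_r\le(1+\zeta)G_r$ for all $r\ge u$. Hence $P_{x'}\underline D_r\le\beta'\mu_rT(x')$ for $x'\in O_x$. By (5), $\mu_r$ is nonincreasing for $r\ge u$. Over any interval on which $\lambda$ grows by at least $B+1$, all weights $\rho_{x'}$ are at most $\frac12$. Over such an interval $\mu$ is multiplied by at most $(1+\beta')/2$.

By (6), $\underline h_u(s')\le(2/p)h_u(x')$ for each successor $s'$ of a pair $x'\in O$. Following paths of length at most $|\mathcal S|$ gives $h_u\le(2/p)^{|\mathcal S|}h_u(x)$ on $O_x$. So
$$\mu_u\le2\Lambda_u(2/p)^{|\mathcal S|}h_u(x).$$
Since $D_t(x)\le2\bar T\mu_t$, a number of intervals independent of $u$ suffices. ∎

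Call $[u,t]$ a *window* if $\Delta\le\lambda(t)-\lambda(u)\le\Delta+1$. Every large time begins a window and ends one. On subintervals of a late window, all weights $\rho_x$ are at least $\theta=e^{-(\Delta+1+B)}<\frac12$.

**Lemma 7 (Deficits track their records).** $\Lambda_t\to1$.

*Proof.* Take a window $[u,t]$ and let $\Lambda^*=\max_{u\le v\le t}\Lambda_v$. All $o(1)$ terms refer to $u\to\infty$ and are uniform over the window.

For $x\in O$ and $v\in[u,t]$, let $r$ be the last time in $[u,v]$ with $D_r(x)=h_r(x)$, or $r=u$ if there is none. Then $h(x)$ is constant on $[r,v]$. For $r\le r'<v$, inequality (6) gives
$$P_x\underline D_{r'}\le\Lambda^*P_x\underline h_{r'}\le(1+o(1))\Lambda^*h_v(x).$$
Put $q=D_r(x)/h_r(x)$, so that $q\le\Lambda_u\le\Lambda^*$. Lemma 4 on $[r,v]$ yields
$$\frac{D_v(x)}{h_v(x)}\le(1+o(1))\bigl(\theta q+(1-\theta)\Lambda^*\bigr). \tag{7}$$
Maximizing over $x$ and $v$ and rearranging gives $\Lambda^*\le(1+o(1))\Lambda_u$.

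Now take $v=t$. If $D(x)=h(x)$ at some time in the window, then (7) holds with $q=1$. Otherwise $h_t(x)=h_u(x)$, and Lemma 6 bounds $D_t(x)/h_t(x)$ by $\Lambda_u/4$. In both cases,
$$\Lambda_t\le(1+o(1))\bigl(\theta+(1-\theta)\Lambda_u\bigr).$$
So $\Lambda\to1$ along the endpoints of consecutive windows. The bound on $\Lambda^*$ covers the times between them. ∎

**Proof of Theorem 4.** Let $[u,t]$ be a window ending at a large time $t$. Lemmas 6 and 7 give $h_t\le D_t\le h_u/2$. By (6), for $x\in O$,
$$G_u(x)\ge P_x\underline h_u\ge2P_x\underline h_t .$$
Every other term in the convex combination for $G_t(x)$ is at least $P_x\underline h_t$. Therefore
$$G_t(x)\ge(1+\theta)P_x\underline h_t\ge\frac{1+\theta}{\Lambda_t}\,P_x\underline D_t .$$
Since $G_t/D_t\to1$, $\Lambda_t\to1$ and $D_t>0$, for all large $t$ we obtain
$$D_t(x)>P_x\underline D_t\qquad\text{for all }x\in O. \tag{8}$$

Let $\pi$ be greedy at such a time. At each live state, $(s,\pi(s))\in O$ and $D_t(s,\pi(s))=\underline D_t(s)$. If some non-empty set of live states were never left under $\pi$, then (8) would fail at a state minimizing $\underline D_t$ over that set. So $\pi$ is escaping.

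Under $\pi$, the process $V^*(s_k)$, stopped on leaving the live states, is a bounded martingale. It ends at $1$ on a target and at $0$ otherwise. Hence $\pi$ reaches a target from $s$ with probability $V^*(s)$. ∎

## C Polynomial-Schedule Proof

We prove Theorem 3. By Theorem 1(b), we may assume that there is an EC $C$ of value $v\in(0,1)$. We show that a small tilt of the kernel pushes $C$ above $v$, and that the true samples imitate this tilt with probability bounded below.

**The tilt.** Fix a deterministic policy $\sigma$ that is optimal from every state. It is escaping, since a set of live states that it never left would have value zero. For small $\theta\ge0$ let
$$P^\theta(s'\mid x)=P(s'\mid x)\bigl(1+\theta(V^*(s')-Q^*(x))\bigr).$$
Let $q^\theta$ and $v^\theta$ be the reachability values of $\sigma$ under $P^\theta$, for pairs and for states.

A step from $x$ raises the mean of $V^*$ above $Q^*(x)$ by $\theta$ times the variance of $V^*$ under $P(\cdot\mid x)$. So $q^\theta(x)-Q^*(x)$ is $\theta$ times the expected sum of these variances along the run. That expectation is continuous in $\theta$. At $\theta=0$ it is the variance of the final zero–one outcome. Thus
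$$q^\theta=Q^*+\theta\,Q^*(1-Q^*)+o(\theta). \tag{9}$$

Define the hitting times $T\le\bar T$ of $\sigma$ on all live pairs as in Lemma 6. For small $\theta$ we have $P^\theta_xT_\sigma\le\beta'T(x)$ with a fixed $\beta'<1$. Let
$$m^\theta_r=\max_{x\text{ live}}\frac{(q^\theta(x)-Q_r(x))^+}{T(x)} .$$

**One block.** Condition on a history up to a large time $t$ with all $N_t(x)\ge\eta t$, and put $a=t^{-\omega}$. Every step size used during $[t,3t)$ lies in $[a/3,a/\eta]$. Consider blocks of $b=\lceil A/a\rceil$ steps in this range.

Since $P^\theta\ge P/2$, each episode visits each pair with conditional probability bounded below. So we can choose the constant $A$ such that, given any past and under any small tilt, with probability at least $\frac12$ all weights $\rho_x$ over a block are at most $\frac12$. Call such a block *good*.

Run a block $[u,u+b]$ under $P^\theta$. Let $Z_r(x)$ follow recursion (1) from $Z_u=0$, with the noise $V_r(y_r)-P^\theta_xV_r$ in place of the sample. Let $Z^*$ be the maximum of $|Z_r(x)|$ over the block and over all pairs. Summation by parts bounds $Z^*$ by twice the largest absolute partial sum of step size times noise at a pair. Doob's inequality then gives $\mathbb EZ^*=O(a\sqrt b)=O(\sqrt a)$.

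The table $F_r=q^\theta-Q_r+Z_r$ follows (1) with $P^\theta_x(v^\theta-V_r)$ in place of the sample. Choose $k>0$ with $\beta''=\beta'(1+1/k)<1$, and set $\mu=m_u^\theta+kZ^*$. If $F_r\le\mu T$, then $v^\theta-V_r\le(\mu+Z^*)T_\sigma$, so $P^\theta_x(v^\theta-V_r)\le\beta''\mu T(x)$. By induction, $F_r\le\mu T$ throughout the block. At the end of a good block, $F_{u+b}\le\frac12(1+\beta'')\mu T$. Therefore
$$\mathbb E\bigl[m^\theta_{u+b}\mid\text{history to time }u\bigr]\le\gamma\,m_u^\theta+K\sqrt a, \tag{10}$$
where $\gamma=1-(1-\beta'')/4<1$ and $K$ do not depend on $t$ or $\theta$.

**The overshoot.** First run $\lfloor t/b\rfloor$ blocks under $P$, ending at a time $u\le2t$. Since $t/b$ is of order $t^{1-\omega}$, inequality (10) gives $\mathbb Em_u^0\le K'\sqrt a$ for large $t$, where $K'=1+K/(1-\gamma)$.

Choose a constant $R$ with $Rv(1-v)>4K'\bar T$, and then an integer $J$ with $\gamma^J(K'+R)\le1$. Run $J$ further blocks under $P^\theta$ with $\theta=R\sqrt a$. For large $t$ they end before time $3t$, and (9) gives $m_u^\theta\le m_u^0+\theta$. By (10), $\mathbb Em^\theta_{u+Jb}\le K'\sqrt a$. Markov's inequality and (9) show that, with probability at least $\frac12$,
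$$\min_{x\in C}Q_{u+Jb}(x)\ge v+\tfrac12Rv(1-v)\sqrt a-2K'\bar T\sqrt a>v .$$

The likelihood ratio of this partly tilted law to the true law has second moment at most $(1+\theta^2)^{Jb}\le e^{R^2J(A+1)}$. By Cauchy–Schwarz, the same event has true conditional probability at least $\frac14e^{-R^2J(A+1)}$, which does not depend on $t$.

Let $\mathcal O$ be the event that $\min_CQ_r>v$ for some $r$. By Property 1, the conditional probability of $\mathcal O$ given the history to time $t$ is, almost surely, eventually at least this positive constant. By Lévy's zero–one law it converges to $\mathbf 1_{\mathcal O}$. Hence $\Pr(\mathcal O)=1$, and Property 2 gives $\Pr(Q_t\to Q^*)=0$. ∎
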